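# Additivity of worst-case errors and the limits of axon diversity in an integrator model of sensorimotor control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakahira, Liu, Sejnowski and Doyle modeled trail following by a scalar integrator with two parallel control loops, and found that the errors of the loops add. We show that, up to universal constants, this additivity survives optimization over all architectures. We allow any number of bounded disturbances with different advanced warnings, and any nerve of noiseless, delayed, rate-limited pathways whose encoders share their sensors. The least worst-case error then lies between $1/450$ and $9$ times an explicit sum with one term per disturbance. At integer rates we determine it within a factor $1/(1-2^{-R_1})$, where $R_1$ is the rate of the fastest pathway. These bounds limit what diversity can achieve. For a nerve of area $\lambda$ and warnings between $0$ and $A$, the largest advantage of diverse over uniform axons has order $(\lambda A^2)^{1/3}$ when $A^{-2}\le\lambda\le A^{-1}$. When $\lambda\ge A^{-1}$ and $A$ is even, it is $2^{\lambda A/4}$ within a factor $O(A)$.

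**Significance.** Errors might add simply because each disturbance has been given its own loop. In the integrator model, no rewiring or recoding escapes the sum by more than a constant factor. This makes it possible to compare uniform and diverse nerves when each is used in the best possible way.

---

A cyclist sees a bend long before reaching it, notices a root shortly before crossing it, and learns of a buried stone only on impact. News of all three must travel along axons that trade speed against data rate. Must the rider pay separately for each kind of disturbance?

Nakahira et al. (1) studied two disturbances. They assigned bumps of size $\epsilon$ to a reflex loop with total delay $D$ and rate $R_\ell$. They assigned a trail of unit size, seen well ahead, to a planning loop with rate $R_h$. Their expression for the worst-case error (Eq. 6 of ref. 1) is

$$\epsilon\Big(D+\frac1{2^{R_\ell}-1}\Big)+\frac1{2^{R_h}-1}.\tag{1}$$

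The two terms favor different axons, which produces a diversity-enabled sweet spot. However, Eq. 1 describes one wiring. A fast pathway could instead repair the mistakes of a slow one, or be reserved for the rare moments when several errors align.

Two obstacles stand in the way of a bound for all wirings. First, different disturbances need not do their worst at the same moment. Treating them one at a time yields only the largest of their errors, which can be smaller than the sum by a factor equal to the number of disturbances. Second, a pathway with warning to spare can concentrate its bits on any chosen moment.

Here we overcome both obstacles and determine the optimal error, up to universal constants, for every nerve and every set of warnings. We then use this result to find how large the benefit of diversity can be.

### Trail following with many disturbances

The lateral error obeys

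$$x(t+1)=x(t)+\sum_{j=1}^k w_j(t)+u(t),\qquad x(0)=0,\qquad |w_j(t)|\le\epsilon_j.\tag{2}$$

The value $w_j(t)$ is revealed at time $t-a_j$, where the integer $a_j$ is its *warning*. We set $w_j(t)=0$ for $t<0$. A *task* is a finite list of sizes $\epsilon_j>0$ and warnings $a_j$.

A *nerve* consists of pathways with integer delays $1\le T_1<\dots<T_p$ and real rates $R_i>0$. Pathways with equal delays are merged. At each time $t\ge0$, pathway $i$ delivers a packet of bits, possibly empty. The designer fixes the packet lengths in advance, so that any $N$ consecutive packets contain at most $R_iN+O(1)$ bits.

A packet arriving at time $t$ on pathway $i$ may be any Borel function of the disturbances revealed by time $t-T_i$. The action $u(t)$ may be any function of the packets that have arrived by time $t$. Our lower bounds therefore cover every wiring, feedback included, in which no packet uses a disturbance before it is revealed.

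**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $E^*$ | Infimum over controllers of $\sup_w\lVert x\rVert_\infty$ |
| $E_j^*$ | The same, with the whole nerve serving disturbance $j$ alone |
| $\rho(a)=\sum_{i:T_i\le a}R_i$ | Rate available within delay $a$ |
| $\sum_iR_i/T_i$ | Area of the nerve, from the trade-off $R=\lambda T$ of ref. 1 |

## Results

### Connecting a nerve to its worst-case error

A controller can postpone its response to a disturbance by $d$ steps. This costs $d$ per unit of disturbance, but makes slower pathways available. With $1/0=\infty$, define

$$\psi(a)=\min_{d=0,1,2,\dots}\Big\{d+\frac1{2^{\rho(a+d)}-1}\Big\},\qquad \Psi=\sum_{j=1}^k\epsilon_j\,\psi(a_j).\tag{3}$$

**Theorem 1.** *For every task and every nerve,*

$$\frac{\Psi}{450}\le E^*\le 9\,\Psi.\tag{4}$$

*If the total rate is below two bits per step, the upper bound is achieved by parallel layers. Each layer senses only its own group of disturbances, and the commands of the layers are added.*

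Applying Eq. 4 to each disturbance alone gives

$$\frac1{4050}\sum_jE_j^*\le E^*\le4050\sum_jE_j^*.$$

The constants do not depend on the number of disturbances or pathways. The left inequality says that no architecture can substantially hide the errors behind one another. The right inequality says that arbitrarily many disturbances can share one nerve, at a total error comparable to giving each a private copy of it.

Some loss in the lower constant is necessary. Take one unit disturbance, one pathway of rate $1/P$ for an integer $P\ge2$, and warning at least $T_1+P-1$. Following Kolmogorov and Tikhomirov (2), hold $u=\pm1$ on each block of $P$ steps. Choose its sign opposite to the block's initial error plus its total disturbance. Then $x$ is monotone on each block and stays in $[-P,P]$. Since $P(2^{1/P}-1)\to\ln2$, the constant $1/450$ cannot be raised above $\ln2$.

### Sharp bounds at integer rates

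**Theorem 2.** *Let $d_j=\max(T_1-a_j,0)$, and put*

$$\Delta=\sum_j\epsilon_jd_j,\qquad Q=\sum_j\epsilon_j2^{-\rho(a_j+d_j)}.$$

*Every nerve satisfies $E^*\ge\Delta+Q$. If all rates are integers, then*

$$\Delta+Q\le E^*\le\Delta+\frac{Q}{1-2^{-R_1}}.\tag{5}$$

At integer rates, $E^*$ and $\sum_jE_j^*$ thus agree within a factor $1/(1-2^{-R_1})\le2$. Additivity becomes exact in the limit of large $R_1$.

*Bumps and trail.* Let the bumps have no warning and the trail have warning $T_a$. Suppose the reflex and planning pathways have integer rates and delays $D<T_h\le T_a$. Then Eq. 5 reads

$$\epsilon D+\frac{\epsilon+2^{-R_h}}{2^{R_\ell}}\le E^*\le\epsilon D+\frac{\epsilon+2^{-R_h}}{2^{R_\ell}-1}.\tag{6}$$

With the same axons, the trail term of Eq. 1 falls by a factor greater than $2^{R_\ell}-1$. The improvement needs one extra connection: the planning encoder passes its rounding error to the reflex encoder ahead of time. The left side of Eq. 6 shows how little any further rewiring can gain.

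### The largest benefit of diversity

Fix an area budget $\lambda$. For a given task, let $E_n$ be the infimum of $E^*$ over nerves within this budget that have at most $n$ distinct delays, or axon *calibers*. Let $E_\infty=\inf_nE_n$. For a positive integer $A$, define

$$G_n=\sup E_n/E_\infty,$$

where the supremum runs over tasks with all warnings in $[0,A]$. Thus $G_1$ is the largest advantage that diverse nerves can have over the best uniform nerve.

**Theorem 3.** *There are universal constants $c,C>0$ with the following properties.*

*(a) If $A^{-2}\le\lambda\le A^{-1}$ and $L=\lambda A^2$, then for every $n\ge1$,*

$$c\max\big\{n^{-2}L^{1/(2n+1)},\ L^{1/(4n-1)}\big\}\le G_n\le C\,L^{1/(2n+1)}.\tag{7}$$

*(b) If $\lambda\ge A^{-1}$ and $A$ is even, then*

$$c\,2^{\lambda A/4}\le G_1\le CA\,2^{\lambda A/4}.\tag{8}$$

*(i) Scarce resources.* In regime (a), a restriction to one, two or three calibers costs factors of order $L^{1/3}$, $L^{1/5}$ or $L^{1/7}$ on the least favorable task. As $L$ grows, a number of calibers of order $\log L$ is necessary and sufficient to keep the loss bounded on all tasks.

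*(ii) Ample resources.* In regime (b), the advantage is exponential in $\lambda A$. Two disturbances and two calibers already give the lower bound. No richer task, nerve or architecture improves on that bound by more than a factor $O(A)$.

## Discussion

### Comparison with earlier work

Data-rate limits for a single channel are well established (3, 4). The worst-case formula for one delayed, quantized loop comes from Nakahira, Matni and Doyle (5). It was applied to layered architectures in refs. 1 and 6 and is reviewed in ref. 7. Benefits of diverse components have also been shown for reaching (8) and for a linear-quadratic example with two sensor types (9). We know of no earlier characterization of $E^*$ with constants independent of the number of warnings, and no earlier determination of the largest gain over all tasks and architectures.

Sarma et al. (10) describe the parallel two-layer controller as optimal among architectures. Theorem 1 justifies parallel layers, up to a constant, at low rates. Eq. 6 shows that at high rates, when the encoders share information, Eq. 1 can be beaten by an unbounded factor. This does not contradict Eq. 1 for the wiring it describes.

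Several ingredients are borrowed. The cascade below is multistage quantization (11). The first lower bound adapts the transport proof of the Brunn–Minkowski inequality (12), and lets the disturbance use the posterior matching map of feedback communication (13). The second uses ramps with independent signs, as in ref. 2, and accumulates gains over scales, as in chaining lower bounds (14). The new step in each is to make these devices work against pathways that learn about each disturbance at different times.

### Assumptions and limitations

The plant is a scalar integrator, the pathways are noiseless, and packet timing carries no information. The cascade requires communication between encoders, which is not charged to the area budget. Removing that communication leaves the lower bounds on $E^*$ valid.

We have not optimized the constants in Eq. 4. Eq. 7 has the exact exponent for each fixed $n$, but its dependence on $n$ is not settled. Eq. 8 leaves a gap of order $A$. Finally, $G_n$ concerns the task that benefits most from diversity, and a particular behavior may benefit much less.

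## Conclusions

In this model, the optimal error is determined up to constants by one function of the nerve: the rate available within each delay. Every disturbance contributes its own term, even when the architecture is unrestricted. The value of diversity can therefore be studied through the explicit sum in Eq. 3.

## Materials and Methods

*Postponement.* Given integers $d_j\ge0$, put $\tilde w_j(t)=w_j(t-d_j)$. This signal has warning $\tilde a_j=a_j+d_j$. Let $\tilde x$ solve Eq. 2 with the disturbances $\tilde w_j$ and the same actions $u$. Then

$$x(t+1)=\tilde x(t+1)+\sum_j\ \sum_{t-d_j<s\le t}w_j(s),\tag{9}$$

so $\|x\|_\infty\le\|\tilde x\|_\infty+\sum_j\epsilon_jd_j$.

### Construction of the controllers

**Lemma 1.** *Let the disturbance be $v_1+\dots+v_m$, with $|v_i|\le\eta_i$. Suppose that at each time $t$, stage $i$ delivers an integer number $B_i\ge1$ of bits, which may depend on $v_i,\dots,v_m$ up to time $t$. Then some controller has error at most*

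$$\frac1{1-2^{-B_1}}\sum_i\eta_i\,2^{-(B_1+\dots+B_i)}.$$

*Proof.* Rounding $[-\beta,\beta]$ to the midpoints of $2^B$ equal cells leaves a residual of size at most $2^{-B}\beta$.

Put $e_{m+1}=0$. For $i=m,\dots,2$, stage $i$ rounds $v_i(t)+e_{i+1}(t)$ over its range and leaves the residual $e_i(t)$. By induction,

$$|v_1(t)+e_2(t)|\le\beta:=\sum_i\eta_i2^{-(B_2+\dots+B_i)}.$$

Let $E=\beta/(2^{B_1}-1)$ and $y(0)=0$. Stage 1 rounds $y(t)+v_1(t)+e_2(t)$ over $[-E-\beta,E+\beta]$ and calls the residual $y(t+1)$. Since $2^{-B_1}(E+\beta)=E$, we have $|y|\le E$ at all times. If $u(t)$ is minus the sum of the rounded values, then $y$ is the error of the plant. ∎

*Upper bound in Theorem 2.* Postpone by $d_j=\max(T_1-a_j,0)$. Use pathway $i$ as stage $i$, with $B_i=R_i$. Include $\tilde w_j$ in $v_i$ for the largest $i$ with $T_i\le\tilde a_j$. That pathway and all faster ones learn $\tilde w_j(t)$ in time. Lemma 1 and Eq. 9 give the bound. ∎

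*Upper bound in Theorem 1.* Postpone by the minimizers $d_j$ in Eq. 3, and put $r_j=\rho(\tilde a_j)>0$. It suffices to achieve $\|\tilde x\|_\infty\le9\sum_j\epsilon_j/(2^{r_j}-1)$.

Lay the pathways along $[0,\sum_iR_i)$, fastest first, giving pathway $i$ an interval of length $R_i$. A *lane* is a subinterval of length $1/P$, for a positive integer $P$. It delivers one bit every $P$ steps.

The bits of a lane are dealt to the pathways it meets, in proportion to their overlaps. As in the chairman assignment problem (15), give each bit to the pathway furthest behind its share, counting the current bit in the shares. The deficits then remain above $-1$ and sum to zero, so they are bounded. Hence finitely many disjoint lanes can operate together within the rate constraints.

A lane contained in $[0,r_j)$ meets only pathways with $T_i\le\tilde a_j$. Its bit at time $t$ may therefore depend on $\tilde w_j$ up to time $t$.

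*Disturbances with $r_j\ge2$.* Apply Lemma 1 with the lane $[i,i+1)$ as stage $i\ge1$ and with $B_i=1$. Let $\tilde w_j$ enter at stage $\lfloor r_j\rfloor-1$. Its contribution is

$$\epsilon_j2^{2-\lfloor r_j\rfloor}\le\frac{8\epsilon_j}{2^{r_j}-1}.$$

*Disturbances with $r_j<2$.* Group these by the power of two $P\ge2$ for which $2/P\le r_j<4/P$. Give the group the lane $[1/P,2/P)$. Let $v$ be the sum of its postponed disturbances, $\eta$ the sum of their sizes, and $y$ the running sum of $v$ and the group's own commands.

At the last step $t$ of each block of $P$ steps, the lane delivers the sign of $y(t)+v(t)$, with zero counted as positive. The group then applies a command of size $P\eta$ with the opposite sign. Its command is zero at other times. By induction, $|y|\le P\eta$ at multiples of $P$, and $|y|\le(2P-1)\eta$ throughout.

Finally, $(2P-1)(2^{r_j}-1)\le(2P-1)(2^{4/P}-1)\le9$. The last step is an equality for $P=2$, and follows from $2^{4/P}-1\le4/P$ for $P\ge4$.

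All these lanes are disjoint, and adding the commands gives the bound. If the total rate is below two, only the parallel groups occur. ∎

### A lower bound from aligned disturbances

We prove $E^*\ge\Delta+Q$ for arbitrary rates. Fix a controller with finite worst-case error $E$. Put $d_j=\max(T_1-a_j,0)$ and $t_0=\max_jd_j$.

No packet arriving by time $t$ depends on the terms of the double sum in Eq. 9. For $t\ge t_0$, those terms can all be given their extreme values, of either common sign, without changing $\tilde x(t+1)$. Therefore, for every admissible disturbance,

$$|\tilde x(t+1)|\le\tilde E:=E-\Delta\qquad(t\ge t_0).\tag{10}$$

*The disturbance.* For $t_0\le t<t_0+N$, let the variables $U_t$ be independent and uniform on $[0,1]$. Set $\tilde w_j(t)=0$ at all other times. Let $W_{j,t}$ consist of $U_{<t}$ and all packets that arrive by time $t$ on pathways with $T_i>\tilde a_j$. Let $F_{j,t}$ be the conditional distribution function of $U_t$ given $W_{j,t}$, and set

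$$\tilde w_j(t)=\epsilon_j\big(2F_{j,t}(U_t)-1\big).\tag{11}$$

This definition is not circular. Every packet in $W_{j,t}$ is sent strictly before time $t-\tilde a_j$, when $\tilde w_j(t)$ is revealed. Eq. 11 thus defines the disturbances recursively in order of revelation. The packets take finitely many values, so $F_{j,t}$ has a density $f_{j,t}$.

*One time step.* Let $V_t$ consist of $U_{<t}$ and all packets that arrive by time $t$. Let $f_t$ be the conditional density of $U_t$ given $V_t$. The variable $V_t$ determines the actions through time $t$, all $\tilde w_j(s)$ with $s<t$, and all the functions $F_{j,t}$. Hence

$$\tilde x(t+1)=h(V_t)+\phi(U_t),\qquad \phi=2\sum_j\epsilon_jF_{j,t},$$

for some function $h$.

Given $V_t$, the function $\phi$ is nondecreasing and absolutely continuous. The set where $|h+\phi|\le\tilde E$ is an interval, across which $\phi$ increases by at most $2\tilde E$. By Eq. 10, this interval almost surely contains $\{f_t>0\}$ up to a null set. Thus

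$$\tilde E\ge\sum_j\epsilon_j\int_{\{f_t>0\}}f_{j,t}=\sum_j\epsilon_j\,\mathbb E\Big[\frac{f_{j,t}(U_t)}{f_t(U_t)}\,\Big|\,V_t\Big].$$

Taking expectations and applying Jensen's inequality gives

$$\tilde E\ge\sum_j\epsilon_j2^{-I_{j,t}},\qquad I_{j,t}=\mathbb E\log_2\frac{f_t(U_t)}{f_{j,t}(U_t)}=I(U_t;V_t\mid W_{j,t}).\tag{12}$$

*Averaging over time.* Let $Y_j$ be the list of packets that arrive before time $t_0+N$ on pathways with $T_i\le\tilde a_j$. The pair $(W_{j,t},Y_j)$ determines $V_t$, and $W_{j,t+1}$ determines $(W_{j,t},U_t)$. Therefore

$$I_{j,t}\le I(U_t;Y_j\mid W_{j,t})\le H(Y_j\mid W_{j,t})-H(Y_j\mid W_{j,t+1}).$$

The sum over $t$ is at most $H(Y_j)\le N\rho(\tilde a_j)+O(1)$ bits. Average Eq. 12 over $t$, use convexity once more, and let $N\to\infty$. This gives $\tilde E\ge Q$ and completes the proof of Theorem 2. ∎

Each $d_j$ is either zero or at least one, so in particular

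$$E^*\ge\sum_j\epsilon_j2^{-\rho(a_j)}.\tag{13}$$

### A lower bound across time scales

Eq. 13 will handle disturbances with small $\psi$. The others build up their errors over many different time scales, and need a separate argument.

**Lemma 2.** *Let $\mathcal J=\{j:\psi(a_j)\ge20\}$. Then $\sum_{j\in\mathcal J}\epsilon_j\psi(a_j)\le429\,E^*$.*

*Proof.* Fix a controller with finite worst-case error $E$. Assign each $j\in\mathcal J$ the *scale* $n\in\{1,3,9,\dots\}$ for which $20n\le\psi(a_j)<60n$. Let $\eta_n$ be the total size of the disturbances at scale $n$. Set all disturbances outside $\mathcal J$ to zero.

*The disturbance.* Let $N$ be a large power of three. For each scale $n$ in use, divide $\{0,\dots,N-1\}$ into consecutive blocks of length $3n$. Give each block a fair random sign, independently over all blocks and scales. A disturbance $j$ of scale $n$ equals $\epsilon_j$ times that sign on the middle third of each block. It is zero elsewhere.

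*Information about one scale.* Fix a scale $n$ in use, and let $a$ be the largest warning at that scale. Taking $d=2n$ in Eq. 3 and using $\psi(a)\ge20n$ gives

$$\rho(a+2n)\ln2\le2^{\rho(a+2n)}-1\le\frac1{18n}.$$

Let $Y$ list the packets that arrive before time $N$ on pathways with $T_i\le a+2n$. Measured in nats, $H(Y)\le N/(18n)+O(1)$.

Write $\sigma_b$ for the sign of block $b$, and $Z$ for all signs at other scales. Put $V_b=(Z,\sigma_{<b},Y)$ and $\mu_b=\mathbb E[\sigma_b\mid V_b]$. Pinsker's inequality, independence and the chain rule give

$$\tfrac12\sum_b\mathbb E\mu_b^2\le\sum_bI(\sigma_b;V_b)=\sum_bI(\sigma_b;Y\mid Z,\sigma_{<b})\le H(Y).$$

There are $N/(3n)$ blocks, so the average of $\mathbb E\mu_b^2$ is at most $1/3+o(1)$. For large $N$, the average of $\mathbb E|\mu_b|$ is therefore at most $0.58$.

*One block.* Let block $b$ start at time $s$ and have thirds $J_1,J_2,J_3$. Write $m_l=\max_{t\in J_l}x(t)$.

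Consider a packet that arrives before time $s+3n$ on a pathway with $T_i>a+2n$. It can use the disturbances of scale $n$ only at times before $s+n$, so it is a function of $(Z,\sigma_{<b})$. All other packets arriving before $s+3n$ belong to $Y$. Thus $V_b$ determines every action before time $s+3n$.

With the actions fixed, $\sigma_b$ leaves $x$ unchanged on $J_1$ and shifts it by $n\eta_n\sigma_b$ on all of $J_3$. Hence

$$m_3-m_1=n\eta_n\sigma_b+h_b(V_b)$$

for some function $h_b$. Given $V_b$, each sign has probability at least $(1-|\mu_b|)/2$. Since $|h+n\eta_n|+|h-n\eta_n|\ge2n\eta_n$ for every real $h$,

$$\mathbb E|m_3-m_1|\ge n\eta_n\big(1-\mathbb E|\mu_b|\big).\tag{14}$$

*Adding the scales.* For each power of three $n\le N$, divide the horizon into consecutive intervals of length $n$. Let $M_n$ be the average, over these intervals, of the maximum of $x$. Any three numbers satisfy

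$$\max_lm_l-\tfrac13(m_1+m_2+m_3)\ge\tfrac13|m_3-m_1|.$$

It follows that $M_{3n}\ge M_n$ always. At each scale in use, Eq. 14 gives $\mathbb E[M_{3n}-M_n]\ge0.14\,n\eta_n$. The sum over scales telescopes to

$$\mathbb E\Big[\max_{t<N}x(t)-\frac1N\sum_{t<N}x(t)\Big]\ge0.14\sum_nn\eta_n.$$

The same argument applies to $-x$. Adding the two inequalities cancels the time averages, and $\max x-\min x\le2E$. Therefore

$$E\ge0.14\sum_nn\eta_n\ge\frac{0.14}{60}\sum_{j\in\mathcal J}\epsilon_j\psi(a_j).$$

Since $60/0.14<429$, the lemma follows. ∎

*Lower bound in Theorem 1.* Taking $d=0$ in Eq. 3 gives $2^{-\rho(a)}\ge\psi(a)/(1+\psi(a))$. For $j\notin\mathcal J$, this implies $2^{-\rho(a_j)}\ge\psi(a_j)/21$. By Eq. 13, these disturbances contribute at most $21E^*$ to $\Psi$. Together with Lemma 2, this gives $\Psi\le450E^*$. ∎

### Optimization over nerves

A nerve of area at most $\lambda$ has $\rho(T)\le\lambda T$. We also use

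$$\frac1{2^r-1}\le\frac3{2r}\quad(r>0),\qquad\frac1{2^r-1}\ge\frac2{3r}\quad(0<r\le2).\tag{15}$$

*Proof of Theorem 3(a).* By Theorem 1, it suffices to compare values of $\Psi$. For an integer $k\ge2$ and $0\le j\le k$, define

$$g=L^{1/(2k-1)},\qquad\theta_j=Ag^{\,j-k},\qquad\tau_j=\lceil\theta_j\rceil.$$

Then $g\ge1$ and $\lambda\theta_j^2=g^{2j-1}$. Since $\lambda\le1$, we have $\theta_1\ge1$. Hence $\tau_j\le\min(2\theta_j,A)$ for $j\ge1$.

*Upper bound.* Take $k=n+1$. Start from any nerve within the budget, and raise its rates until its area is $\lambda$. Replace each pathway of delay $T$ by one of the same area and delay $\tau_j$. Here $j$ is the largest index in $\{1,\dots,n\}$ with $\theta_j\le T$, or $j=1$ if there is none.

The new nerve has at most $n$ calibers, and we mark its quantities with primes. Each new delay is at most $\max(T,\tau_1)$. If $T\le2A$, the rate falls by a factor of at most $2g$. Thus, for integers $T\le2A$,

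$$\rho'(\max(T,\tau_1))\ge\rho(T)/(2g).$$

Fix a warning $a\in[0,A]$, and let $d$ attain $\psi(a)$. Put $T=a+d$ and $r=\rho(T)>0$.

Suppose $d\le A$. Then $r\le2$, so $\psi(a)\ge d+2/(3r)$. If $T<\tau_1$, then $T<\theta_1$, so $r\le\lambda\theta_1=g/\theta_1$ and $\tau_1\le2g/r$. Whether or not $T<\tau_1$, it follows that

$$\psi'(a)\le d+\max(\tau_1-T,0)+3g/r\le d+5g/r\le8g\,\psi(a).$$

Suppose instead $d>A$. Since $\rho'(A)\ge\lambda\theta_1=g/\theta_1\ge1/A$, we have $\psi'(a)\le5A/2\le8g\,\psi(a)$.

Hence $\Psi'\le8g\Psi$ for every task with warnings in $[0,A]$. This is the upper bound in Eq. 7.

*Lower bound.* We show that $G_n\ge c(1-n/k)^2g$ for every $k>n$. Since $G_n\ge1$, we may assume $g\ge2$.

Take the task with $a_j=\tau_j$ and $\epsilon_j=\lambda\theta_j$ for $j=1,\dots,k$. Giving area $\lambda/k$ to each delay $\tau_j$ yields $\Psi\le3k^2/2$ by Eq. 15.

Now take any nerve within the budget that has at most $n$ calibers. Put $s_j=\rho(3\theta_{j-1})/(3\lambda\theta_{j-1})$. A pathway of area $\alpha$ contributes to $\sum_js_j$ a geometric series with first term at most $\alpha/\lambda$ and ratio $1/g$. So $\sum_js_j\le2$.

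At least $k-n$ of the intervals $(3\theta_{j-1},3\theta_j]$ contain no delay of the nerve. Take such an index $j$, and let $d$ attain $\psi(a_j)$.

- If $a_j+d>3\theta_j$, then $d>\theta_j$. Hence $\epsilon_j\psi(a_j)\ge\lambda\theta_j^2\ge4^{j-1}g$.
- Otherwise, $\rho(a_j+d)\le\rho(3\theta_{j-1})=3\epsilon_js_j/g$. This quantity is at most $3\lambda A/g\le2$, so Eq. 15 gives $\epsilon_j\psi(a_j)\ge g/(5s_j)$.

In both cases $\epsilon_j\psi(a_j)\ge g/(5s_j+4^{1-j})$. These denominators sum to at most $12$. The Cauchy–Schwarz inequality then gives $\Psi\ge(k-n)^2g/12$, which proves the claim. The choices $k=n+1$ and $k=2n$ give the two lower bounds in Eq. 7. ∎

*Proof of Theorem 3(b).* Put $\gamma=\lambda A/4\ge1/4$.

*Upper bound.* Take any nerve within the budget. Let $T$ be the least integer in $[1,A]$ with $\rho(T)>\gamma$, or $T=A$ if there is none. Then $\rho(a)\le\gamma$ for integers $a<T$.

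We also have $\rho(A)\le\gamma+\lambda T$. This is clear if $T=A$. Otherwise $\rho(T)>\gamma$, and the area constraint gives

$$\lambda\ge\frac{\rho(T)}T+\frac{\rho(A)-\rho(T)}A\ge\frac\gamma T+\frac{\rho(A)-\gamma}A.$$

Thus $\rho(A)-\gamma\le\lambda\big(A-A^2/(4T)\big)\le\lambda T$.

Consider the uniform nerve with delay $T$ and rate $\lambda T$, and again mark its quantities with primes. We have $1-2^{-\lambda T}\ge1-2^{-1/A}\ge1/(2A)$. Treating $a<T$ and $T\le a\le A$ separately,

$$\psi'(a)\le\max(T-a,0)+2A\,2^{-\lambda T}\le3A\,2^{\gamma-\rho(a)}\qquad(0\le a\le A).$$

By Theorem 1 and Eq. 13, the optimal error of this uniform nerve is at most $27A\,2^\gamma$ times that of the original nerve.

*Lower bound.* Take one disturbance of size $2^{-2\gamma}$ with warning $A/2$, and one of size $1$ with warning $A$. A uniform nerve within the budget either has delay greater than $A/2$ or has rate at most $2\gamma$. In both cases Eq. 13 gives $E^*\ge2^{-2\gamma}$.

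The nerve with delays $A/2$ and $A$, and rates $\gamma$ and $2\gamma$, has area $\lambda$. By Theorem 1, its optimal error is at most

$$9\Big(\frac{2^{-2\gamma}}{2^\gamma-1}+\frac1{2^{3\gamma}-1}\Big)\le\frac{18\cdot2^{-2\gamma}}{2^\gamma-1}.$$

Hence $G_1\ge(2^\gamma-1)/18\ge c\,2^\gamma$. ∎
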